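# A Short Convergence Proof for a Projected-Search Interior-Point Method with a Componentwise Inner Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this paper is the global convergence theorem for the projected-search interior-point method of Gill and Zhang. Consider a well-defined infinite run with bounded primal iterates and with approximate Hessians that are bounded and uniformly positive definite. The theorem identifies a subsequence whose limit points are either all complementary approximate KKT points, as Gill and Zhang define them, or all infeasible stationary points. A short self-contained proof is given for continuously differentiable problem functions. One test in the method, printed as an inequality between norms, is imposed componentwise. A correction of this kind is unavoidable, because an example shows that the theorem is false with the printed test.

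**Keywords:** Nonlinearly constrained optimization, interior-point methods, shifted penalty and barrier methods, projected search, global convergence.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. This paper examines the convergence of the method proposed by Gill and Zhang [1] for the problem

$$\underset{x,\,s}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)-s=0,\quad s\ge 0. \tag{NIPs}$$

Their main result [1, Theorem 5.2] asserts that the method approaches either a complementary approximate KKT (CAKKT) point or an infeasible stationary point. Its proof adapts the analysis of Gill, Kungurtsev and Robinson [2]. It uses eight lemmas and an intermediate theorem, and defers several steps to [2]. These two papers are the closest earlier work, and I know of no shorter proof.

The proof given here has three short lemmas and one intermediate theorem, and it quotes no convergence result. The savings come from three observations.

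1. Apart from $f$, the merit function is a sum of coercive functions of four simple quantities. This replaces the separate growth-rate arguments that bound each variable and keep it away from the boundary.
2. Subtracting the componentwise minimum of the slacks and their multipliers from both vectors makes them *exactly* complementary. This one device serves both alternatives of the theorem and replaces their case analyses.
3. If the optimality test is passed only finitely often, then stationarity and complementarity are still attained at the approximate minimizers of the merit function, so only feasibility can fail. This part needs neither a proof by contradiction nor any property of the slack reset.

Two points about the statement need care. First, the test (25d) of [1] is imposed componentwise. This delivers a limit on which [1, Lemma 5.3] relies, and without it the theorem fails. Second, "CAKKT" has the meaning given in [1], and "CAKKT-regularity" is the weakest constraint condition that turns such points into KKT points. Section 2 explains how these differ from the original notions.

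Section 2 gives background and definitions, and Section 3 describes the merit function. Section 4 treats the iteration with fixed parameters, Section 5 proves the main theorem, and Section 6 contains the counterexample.

### 1.1 Notation and terminology

For vectors, the operations $a\cdot b$, $a/b$, $|a|$, $\min$ and $\max$ act componentwise, as do inequalities. The vector of ones is $e$, the two-norm is $\|\cdot\|$, and $J(x)$ is the Jacobian of $c$. The multipliers for $c(x)-s=0$ and $s\ge0$ are $y$ and $w$. Throughout,

$$v=(x,s,y,w)\quad\text{and}\quad r=c(x)-s.$$

## 2 Background

The merit function of [1] descends, through [2], from the primal-dual function of Forsgren and Gill [3], in which the products of constraints and multipliers already appear as arguments of the barrier. The line search combines the quasi-Armijo search of Ferry et al. [4] with the flexible search of Curtis and Nocedal [5].

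Several ingredients below are also borrowed. The division into an inner and an outer analysis, the monotonicity of the slack reset, and the two cases for the barrier parameter come from [1, 2]. The step-length estimate is the classical Armijo argument (see Bertsekas [6]). Measuring complementarity by a minimum, and scaling the multipliers by a vanishing penalty parameter, are standard for augmented Lagrangian methods (see Birgin and Martínez [7]).

A feasible pair $(x^*,s^*)$ is a *KKT point* if $\nabla f(x^*)=J(x^*)^Tz$ for some $z\ge0$ with $z\cdot s^*=0$. The next two definitions are those of [1].

**Definition 2.1.** A feasible pair $(x^*,s^*)$ is a *CAKKT point* if there is a sequence $(x_j,s_j,u_j,z_j)$ such that $\nabla f(x_j)-J(x_j)^Tu_j\to0$ and

$$(x_j,s_j)\to(x^*,s^*),\qquad u_j-z_j\to0,\qquad z_j\ge0,\qquad z_j\cdot s_j\to0. \tag{1}$$

**Definition 2.2.** A pair $(x^*,s^*)$ is an *infeasible stationary point* if $r^*=c(x^*)-s^*$ is nonzero and

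$$J(x^*)^Tr^*=0,\qquad s^*\ge0,\qquad r^*\le0,\qquad s^*\cdot r^*=0. \tag{2}$$

Regularity is not defined in [1]. It enters only through the quoted implication that a regular CAKKT point is a KKT point [1, Theorem 5.1]. The following definition, patterned on Andreani et al. [8], expresses exactly this property.

**Definition 2.3.** A feasible pair $(x^*,s^*)$ is *CAKKT-regular* if, whenever (1) holds and $J(x_j)^Tu_j\to g$, there is a $z\ge0$ with $z\cdot s^*=0$ and $g=J(x^*)^Tz$.

Taking $g=\nabla f(x^*)$ shows that a regular CAKKT point is a KKT point. Conversely, taking $f(x)=g^Tx$ shows that any constraint condition for which this implication holds for all $f$ implies Definition 2.3.

The original CAKKT condition of Andreani, Martínez and Svaiter [9] also requires $u_j\cdot(c(x_j)-s_j)\to0$, and the regularity condition of [8] is matched to that requirement. Neither [1] nor this paper controls these products, and no claim is made here for those versions of the two notions.

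## 3 The All-Shifted Penalty-Barrier Function

Given estimates $s^E$, $y^E$, $w^E$ and positive scalars $\mu^P$, $\mu^B$, set

$$p=s+\mu^Be,\qquad d=w+\mu^Be,\qquad b=\mu^B(s^E+w^E+\mu^Be).$$

The estimates are required to satisfy $b>0$. On the open set $\mathcal D=\{v:p>0,\ d>0\}$, the merit function of [1] with penalty parameter $\mu>0$ is

$$M(v;\mu)=f(x)-r^Ty^E+\frac{\|r\|^2+\|r+\mu(y-y^E)\|^2}{2\mu}+\sum_{i=1}^m\big(w_ip_i+2\mu^Bs_i-2b_i\ln p_i-b_i\ln d_i\big).$$

Since $w_ip_i+2\mu^Bs_i=p_id_i+\mu^Bp_i-2(\mu^B)^2$, this function differs by a constant from

$$f(x)+\frac{\|r-\mu y^E\|^2}{2\mu}+\frac{\|r+\mu(y-y^E)\|^2}{2\mu}+\sum_{i=1}^m\big(\mu^Bp_i-b_i\ln p_i\big)+\sum_{i=1}^m\big(p_id_i-b_i\ln(p_id_i)\big). \tag{3}$$

Write $M(v)$ for $M(v;\mu^P)$, and let $\pi^Y=y^E-r/\mu^P$ and $\pi^W=b/p-\mu^Be$. Differentiation gives

$$\begin{aligned}
\nabla_xM&=\nabla f-J^Ty+2J^T(y-\pi^Y), &\qquad \nabla_yM&=\mu^P(y-\pi^Y),\\
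\nabla_sM&=y-w-2(y-\pi^Y)+2(w-\pi^W), & \nabla_wM&=(p/d)\cdot(w-\pi^W).
\end{aligned} \tag{4}$$

The method also uses the residuals

$$\begin{aligned}
F(v)&=\big(\nabla f-J^Ty,\ \ y-w,\ \ \mu^P(y-\pi^Y),\ \ p\cdot(w-\pi^W)\big),\\
\rho(v)&=\big\|\big(\nabla_xM,\ \ \nabla_sM,\ \ y-\pi^Y,\ \ w-\pi^W\big)\big\|_\infty .
\end{aligned}$$

The first is the path-following function of [1]. By (4), *the functions $\nabla M$, $F$ and $\rho$ have the same zeros in $\mathcal D$.*

Finally, the *slack reset* $R_\mu$ is the map that replaces $s$ by $\max(s,\hat s)$ and keeps $x$, $y$ and $w$, where

$$\hat s=c(x)-\mu\big(y^E+\tfrac12(w-y)+\mu^Be\big).$$

## 4 Minimizing the Merit Function

### 4.1 The algorithm

Fix $\sigma,\gamma_A,\eta_A,\eta_F\in(0,1)$ and positive constants $M_{\max}$ and $F_{\max}$. Let $\ell=(-\infty,-\mu^Be,-\infty,-\mu^Be)$. The line search carries a second penalty parameter $\mu^L_k\ge\mu^P$.

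**Algorithm 1** (one projected-search step). *Restrictions:* $v_k\in\mathcal D$ and $b>0$.

1. Choose a symmetric positive-definite $H_k$. Set $\Delta v_k=-H_k^{-1}\nabla M(v_k)$ and $\delta_k=\nabla M(v_k)^T\Delta v_k$. Let $v_k(\alpha)$ be the projection of $v_k+\alpha\Delta v_k$ onto
$$\Omega_k=\{v: v\ge\min(v_k-\sigma(v_k-\ell),0)\}\subset\mathcal D.$$

2. Say that $\alpha$ passes the test $A(\mu)$ if
$$M(v_k(\alpha);\mu)\le M(v_k;\mu)+\eta_A\alpha\delta_k.$$
Say that it passes the nonmonotone test $N$ if
$$\begin{aligned}
M(v_k(\alpha);\mu)&<\max\{M(v_k;\mu),M_{\max}\}\quad\text{for both }\mu\in\{\mu^P,\mu^L_k\},\ \text{ and}\\
\|F(v_k(\alpha))\|&\le\eta_F\min\{\|F(v_k)\|,\ \eta_F^{m_k}F_{\max}\},
\end{aligned}$$
where $m_k$ counts the earlier steps that passed $N$. Let $\alpha_k$ be the first of $1,\gamma_A,\gamma_A^2,\dots$ to pass $N$, $A(\mu^L_k)$ or $A(\mu^P)$.

3. Set $\tilde v_k=v_k(\alpha_k)$ and $v_{k+1}=R_{\mu^F_k}(\tilde v_k)$. Here $\mu^F_k=\mu^L_k$ if $\alpha_k$ passes $A(\mu^L_k)$. Otherwise $\mu^F_k$ may be either $\mu^L_k$ or $\mu^P$.

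Once the next penalty parameter is known, $\mu^L_k$ is updated by

$$\mu^L_{k+1}=\begin{cases}\mu^L_k&\text{if $\alpha_k$ passes $A(\mu^L_k)$ and $\mu^P_{k+1}=\mu^P_k$,}\\ \max\{\tfrac12\mu^L_k,\ \mu^P_{k+1}\}&\text{otherwise.}\end{cases} \tag{5}$$

### 4.2 Convergence analysis

As in [1], the analysis concerns an infinite run in which every step meets the restrictions of Algorithm 1. The assumptions are those of [1], except that second derivatives are not needed.

**Assumption 4.1.** *Both $f$ and $c$ are continuously differentiable.*

**Assumption 4.2.** *The eigenvalues of all the $H_k$ lie in one compact subset of $(0,\infty)$.*

**Assumption 4.3.** *The sequence $\{x_k\}$ is bounded.*

**Lemma 4.1.** *Let Assumption 4.1 hold, and fix the parameters of $M(\,\cdot\,;\mu)$.*

(i) *A subset of $\mathcal D$ on which $x$ is bounded and $M(\,\cdot\,;\mu)$ is bounded above lies in a compact subset of $\mathcal D$.*

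(ii) *The map $R_\mu$ is continuous, does not increase $M(\,\cdot\,;\mu)$, and fixes the stationary points of $M(\,\cdot\,;\mu)$.*

*Proof.* (i) For $\beta>0$, the function $\beta t-b_i\ln t$ tends to $+\infty$ as $t\downarrow0$ and as $t\to\infty$. Hence every summand of (3) is bounded below on the set, and therefore every summand is also bounded above. The two squares then bound $r$ and $y$. The remaining terms confine $p_i$ and $p_id_i$, and hence $d_i$, to compact subsets of $(0,\infty)$.

(ii) Continuity is clear. The vector $\hat s$ does not depend on $s$, and

$$\nabla_sM(v;\mu)=\frac2\mu(s-\hat s)-2\,b/p .$$

So the $i$th component is negative whenever $s_i\le\hat s_i$. Raising $s_i$ to $\hat s_i$ therefore lowers $M(\,\cdot\,;\mu)$, and $s>\hat s$ at a stationary point. ∎

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold. If $s^E$, $y^E$, $w^E$, $\mu^P$ and $\mu^B$ are eventually constant, then $\liminf_k\rho(v_k)=0$.*

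*Proof.* By (5), $\mu^L_k$ is eventually equal to a constant $\mu$, and if $\mu>\mu^P$ then all later steps pass $A(\mu)$. Thus, after finitely many iterations are discarded, $\mu^F_k=\mu$ and each $\alpha_k$ passes $A(\mu)$ or $N$. Lemma 4.1(ii) gives

$$M(v_{k+1};\mu)\le M(\tilde v_k;\mu)\le\max\{M(v_k;\mu),M_{\max}\}.$$

By Lemma 4.1(i), all $v_k$ and $\tilde v_k$ lie in a compact set $\mathcal C\subset\mathcal D$. It suffices to find a limit point of $\{v_k\}$ at which $\nabla M=0$.

Suppose first that infinitely many steps fail $A(\mu)$. Then $\mu=\mu^P$ and these steps pass $N$, so $F(\tilde v_k)\to0$ along them. On a further subsequence, $\tilde v_k\to\bar v$ with $\nabla M(\bar v)=0$. Lemma 4.1(ii) gives $v_{k+1}=R_\mu(\tilde v_k)\to\bar v$, as required.

Otherwise, $M(v_{k+1};\mu)\le M(v_k;\mu)+\eta_A\alpha_k\delta_k$ for all large $k$. Since $\delta_k\le0$ and $M(\,\cdot\,;\mu)$ is bounded on $\mathcal C$, it follows that $\alpha_k\delta_k\to0$. If no limit point is stationary, Assumption 4.2 gives a $\delta>0$ with $\delta_k\le-\delta$ for large $k$. The $\Delta v_k$ are bounded, and $\nabla M$ is uniformly continuous on a compact neighborhood of $\mathcal C$ in $\mathcal D$. Hence, uniformly in $k$ as $\alpha\downarrow0$, the projection is inactive and

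$$M(v_k(\alpha))=M(v_k)+\alpha\delta_k+o(\alpha).$$

So there is an $\bar\alpha\in(0,1]$ such that every $\alpha\le\bar\alpha$ passes $A(\mu^P)$ for all large $k$. Then $\alpha_k\ge\gamma_A\bar\alpha$, which contradicts $\alpha_k\delta_k\to0$. ∎

## 5 Solving the Constrained Problem

### 5.1 The algorithm

Optimality is measured by $\chi=\|r\|+\chi_{\rm stny}+\chi_{\rm comp}$, where

$$\chi_{\rm stny}=\max\big(\|\nabla f-J^Ty\|,\ \|y-w\|\big),\qquad \chi_{\rm comp}=\|\min(q_1,q_2)\|,$$

$$q_1=\max\big(|\min(s,w,0)|,\ |s\cdot w|\big),\qquad q_2=\max\big(\mu^Be,\ |\min(p,d,0)|,\ |p\cdot d|\big).$$

The method keeps positive tolerances $\chi^{\max}_k$ and $\tau_k$, and uses fixed positive safeguards $s_{\max}$, $y_{\max}$ and $w_{\max}$. In the rest of this section, quantities without an iteration index are evaluated at the point $v_{k+1}$ returned by Algorithm 1, with the parameters of iteration $k$.

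**Algorithm 2.** For $k=0,1,\dots$, compute $v_{k+1}$ by Algorithm 1, execute the first case that applies, and then apply (5). Parameters that are not mentioned keep their values.

- **O-iteration** ($\chi\le\chi^{\max}_k$). Halve $\chi^{\max}$ and set $(s^E,y^E,w^E)\leftarrow(\max(s,0),y,w)$.

- **M-iteration** ($\rho\le\tau_k$). Halve $\tau$ and set
$$s^E\leftarrow\min(\max(s,0),s_{\max}e),\quad y^E\leftarrow\max(-y_{\max}e,\min(y,y_{\max}e)),\quad w^E\leftarrow\min(w,w_{\max}e).$$
Halve $\mu^P$ unless $\|r\|\le\tau_k$. Halve $\mu^B$ unless $\chi_{\rm comp}\le\tau_k$ and $\min(s,w)\ge-\tau_ke$. If $\mu^B$ is halved, move $s$ and $w$ into the new domain $\mathcal D$ before the next step.

- **F-iteration** (otherwise). Change nothing.

Let $\mathcal O$ and $\mathcal M$ be the index sets of the O- and M-iterations. The rule for moving $s$ and $w$ plays no part in the proof. The restriction $b>0$ is preserved automatically if $w^E$ is formed after the move.

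By (4), the test $\rho\le\tau_k$ consists of conditions (25a)–(25c) of [1] together with

$$|\nabla_wM|\le\tau_k\,p/d. \tag{6}$$

The fourth condition is printed in [1, (25d)] as

$$\|\nabla_wM\|_\infty\le\tau_k\|p/d\|_\infty. \tag{6$'$}$$

The two agree when $m=1$. In general, only (6) forces the limit $w-\pi^W\to0$ that is used in [1, Lemma 5.3].

### 5.2 Convergence analysis

**Lemma 5.1.** *Let $\bar s=s-\min(s,w)$ and $\bar w=w-\min(s,w)$, so that*

$$\bar s\ge0,\qquad\bar w\ge0,\qquad\bar s\cdot\bar w=0. \tag{7}$$

*Along any subsequence on which $\chi_{\rm comp}\to0$, both $\bar s-s$ and $\bar w-w$ tend to zero.*

*Proof.* Put $\epsilon=\chi_{\rm comp}$ and fix $i$. Take $\theta=0$ if $[q_1]_i\le\epsilon$. Otherwise $[q_2]_i\le\epsilon$, and we take $\theta=\mu^B\le\epsilon$. In either case, $s_i+\theta$ and $w_i+\theta$ are at least $-\epsilon$ and their product is at most $\epsilon$. Hence $-2\epsilon\le\min(s_i,w_i)\le\sqrt\epsilon$. ∎

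**Lemma 5.2.** *Let Assumptions 4.1–4.3 hold and let $|\mathcal O|<\infty$. Then $|\mathcal M|=\infty$. Along $\mathcal M$, the slacks $s$ are bounded and*

$$\chi_{\rm stny}\to0,\qquad\chi_{\rm comp}\to0,\qquad r=-\mu^P\big(w+O(1)\big). \tag{8}$$

*Proof.* If $\mathcal M$ were finite, all late iterations would be F-iterations, with fixed parameters and with $\rho$ above a fixed tolerance. Theorem 4.1 excludes this. Thus $|\mathcal M|=\infty$, $\tau_k\to0$, and $\rho\to0$ along $\mathcal M$, where all limits are now taken. The safeguards give $y^E=O(1)$ and $b=O(\mu^B)$.

As $J$ is bounded, (4) and $\rho\to0$ imply $\chi_{\rm stny}\to0$. Therefore $\pi^Y=w+o(1)$, and the identity $r=\mu^P(y^E-\pi^Y)$ gives the last relation of (8). The limit $w-\pi^W\to0$ may be written as

$$d=b/p+o(1). \tag{9}$$

On the iterations with $p_i\ge1$, (9) bounds $w_i$ above, and so $s_i=c_i(x)+\mu^P(w_i+O(1))$ is bounded above. On the other iterations $s_i<1$. Since $s>-\mu^B_0e$, the slacks are bounded.

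If $\mu^B$ is halved only finitely often, then eventually $\chi_{\rm comp}\le\tau_k\to0$. If not, then $\mu^B\to0$, and multiplying (9) by the bounded vector $p$ gives $p\cdot d\to0$. As $p$ and $d$ are positive, $q_2\to0$, and again $\chi_{\rm comp}\to0$. ∎

**Theorem 5.1** ([1, Theorem 5.2], with the test (6)). *Consider an infinite run of Algorithm 2 that meets the restrictions of Algorithm 1 and satisfies Assumptions 4.1–4.3. Exactly one of the following holds.*

(i) *The set $\mathcal O$ is infinite. The sequence $\{(x_{k+1},s_{k+1})\}_{k\in\mathcal O}$ has limit points, and all of them are CAKKT points. Those that are CAKKT-regular are KKT points.*

(ii) *The set $\mathcal O$ is finite and $\mathcal M$ is infinite. The sequence $\{(x_{k+1},s_{k+1})\}_{k\in\mathcal M}$ has limit points, and all of them are infeasible stationary points.*

*Proof.* Let $\mathcal O$ be infinite. Then $\chi\le\chi^{\max}_k\to0$ along $\mathcal O$. In particular $r\to0$, so $s=c(x)-r$ is bounded and limit points exist. Suppose that $(x,s)\to(x^*,s^*)$ on a subsequence of $\mathcal O$. Then $c(x^*)=s^*$, and Lemma 5.1 gives $s^*=\lim\bar s\ge0$. By the same lemma and $\chi_{\rm stny}\to0$, the sequence $(x,\bar s,y,\bar w)$ satisfies Definition 2.1. The KKT assertion follows from Definition 2.3 with $g=\nabla f(x^*)$.

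Now let $\mathcal O$ be finite. By Lemma 5.2, $\mathcal M$ is infinite and limit points exist. Along $\mathcal M$ we have $\chi>\chi^{\max}_k$, and the right-hand side is eventually a positive constant. So (8) forces $\liminf_{k\in\mathcal M}\|r\|>0$. Hence $\mu^P$ is halved at every late M-iteration, and $\mu^P\to0$.

Suppose that $(x,s)\to(x^*,s^*)$ on a subsequence of $\mathcal M$. Then $r^*\ne0$, and (8) and Lemma 5.1 give

$$\bar s\to s^*,\qquad\mu^P\bar w\to-r^*,\qquad\mu^Py\to-r^*.$$

Multiplying $\nabla f-J^Ty\to0$ by $\mu^P$ yields $J(x^*)^Tr^*=0$. The relations (7) remain true with $\mu^P\bar w$ in place of $\bar w$, and their limits are the other three conditions of (2). ∎

**Remark 5.1.** The same proof shows what survives under the printed test (6′). An F-iteration still has $\rho>\tau_k$, because (6) implies (6′). Part (i) and the assertion $|\mathcal M|=\infty$ are therefore unchanged. The rest of part (ii) holds for every run in which $w-\pi^W\to0$ along $\mathcal M$, since this limit is the only use made of (6).

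## 6 A Counterexample for the Normwise Test

This section is not needed for the proof above. It shows that Theorem 5.1 is false if (6) is replaced by (6′).

Let $n=1$, $m=2$, $f(x)=-x$ and $c(x)=(x,1)$. Take $\gamma_A=\frac12$, $\eta_A=\frac34$, $\eta_F=0.9$, $\chi^{\max}_0=\frac12$, and safeguards no smaller than $1$. We show by induction that, for suitable $H_k$, iteration $k$ starts with $\mu^B=\beta:=2^{-k-3}$, $\tau_k=2\beta$ and

$$x=1,\qquad s=s^E=(1,1),\qquad y=y^E=(-1,0),\qquad w=w^E=(1,\beta). \tag{10}$$

For $k=0$ these are admissible initial values. At (10) we have $r=0$, $\pi^Y=y$ and $\pi^W=\beta w^E/(1+\beta)$.

*The direction.* By (4), the gradient $g=\nabla M(v_k)$ has blocks

$$\nabla_xM=0,\qquad\nabla_sM=O(\beta),\qquad\nabla_yM=0,\qquad\nabla_wM=\big(\tfrac1{1+\beta},\tfrac12\big).$$

Let $u$ be the coordinate vector of $w_2$, and put $H_k=2gg^T+I-uu^T$. Since $g^Tu=\frac12$, these matrices are positive definite and converge to a positive-definite limit. Thus Assumption 4.2 holds. Moreover $H_ku=g$, so $\Delta v_k=-u$ and $\delta_k=-\frac12$.

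*The step.* A trial point differs from $v_k$ only in $w_2=\beta\xi$, where $\xi>-1$. Two components of $F$ equal $-2$ and $1$ at every trial point, while $\|F(v_k)\|^2=5+2\beta^2$. Hence $N$ always fails. For any penalty parameter, the merit function at a trial point is a constant plus $\beta\varphi(\xi)$, where

$$\varphi(\xi)=\big[\xi-\ln(1+\xi)\big]+\beta\big[\xi-2\ln(1+\xi)\big].$$

Both Armijo tests therefore read $\varphi(1)-\varphi(\xi)\ge3\alpha/(8\beta)$. The first bracket is nonnegative and the second is least at $\xi=1$. So $\varphi(1)-\varphi(\xi)\le1-\ln2<\frac38$, and every $\alpha\ge\beta$ is rejected. The next trial value $\alpha=\beta/2$ gives $\xi=\frac12$. It is accepted because

$$\varphi(1)-\varphi(\tfrac12)=\tfrac12(1+\beta)-(1+2\beta)\ln\tfrac43>0.2>\tfrac3{16}\qquad\text{for }\beta\le\tfrac18.$$

The slack reset has no effect, since $\hat s-s=-\mu^F_k\big(\frac12(y+w)+\beta e\big)<0$.

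*The update.* At $v_{k+1}$, the values $s_1=w_1=1$ give $\chi_{\rm comp}\ge1$, so $k\notin\mathcal O$. Also $\nabla_xM=0$, $\nabla_yM=0$ and

$$\nabla_sM=\Big(-\frac{2\beta}{1+\beta},\ \frac\beta2-\frac{2\beta^2}{1+\beta}\Big),\qquad\nabla_wM=\Big(\frac1{1+\beta},\ \frac{1-\beta}3\Big).$$

Thus $\|\nabla_sM\|_\infty\le\tau_k$ and $\|\nabla_wM\|_\infty<\frac43(1+\beta)=\tau_k\|p/d\|_\infty$. Under (6′) this is an M-iteration. It halves $\tau$, and it halves $\mu^B$ because $\chi_{\rm comp}>\tau_k$. This reproduces (10) with $\beta/2$ in place of $\beta$.

The run satisfies Assumptions 4.1–4.3 and the restrictions of Algorithm 1, and $\mathcal O$ is empty. The only limit point of $\{(x_k,s_k)\}$ is $x^*=1$, $s^*=(1,1)$, which is feasible and is not a KKT point. Neither alternative of the theorem holds.

The example uses the freedom in $H_k$ and $\eta_A$ that the hypotheses of [1] allow. It says nothing about the Newton-based implementation tested there.

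## 7 Conclusions

With its inner test imposed componentwise, and with CAKKT points and regularity understood as in Section 2, the convergence theorem of [1] has a short elementary proof. The decomposition (3) supplies the compactness needed for fixed parameters, and the exactly complementary pair (7) supplies the sign and complementarity conditions in both alternatives. Whether the KKT conclusion also holds under the original regularity condition of [8] is not settled here.
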